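# Sharp memory bounds for infinite horizon recursive optimal control driven by fractional noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Li proved a maximum principle for discrete-time control problems with fractional noise, a recursive cost and the discount $e^{-\lambda n^\gamma}$, $\gamma>1$. Their optimality condition involves the whole history of the noise. We determine how far this history can be compressed. Suppose that the noise is scalar, the control set is compact, the data are deterministic and uniformly Lipschitz, and the generator of the cost is $C^{1,\alpha}$ in $(y,z)$, where $0\le\alpha\le1$ and $\alpha=0$ means Lipschitz. Then there is an $\varepsilon$-optimal controller with
$$\exp\Big\{\Big(\frac{\gamma\,[\lambda(2^{\gamma+1}-1)]^{-1/\gamma}}{(1+\alpha)(1+\gamma)}+o(1)\Big)\Big(\ln\frac1\varepsilon\Big)^{1+1/\gamma}\Big\}$$
memory states. For every $\alpha$ and every Hurst parameter $H\ne1/2$, we construct a problem that needs this many states, even if the controlled process is observed exactly. For $\alpha=1$, the bound is also attained by the investment problem of Han and Li with constant coefficients, periodic consumption and a fixed position limit. For $H=1/2$, two states suffice.

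## 1 Introduction

Recursive costs in stochastic control are described by backward stochastic differential equations, whose general theory begins with Pardoux and Peng [1]. In discrete time their place is taken by backward stochastic difference equations (BSΔEs, in short). Ji and Zhang [2] studied these equations on an infinite horizon, with white noise and exponential discounting.

For discrete-time systems driven by fractional noises, the stochastic maximum principle is due to Han and Li, first on a finite horizon [3] and then on an infinite horizon [4]. It has since been extended to games [5] and mean-field systems [6]. The optimality condition of [4] contains the prediction of the next noise, a linear combination of all the earlier noises. So does the optimal investment computed there. One would like to improve this description to a feedback law that uses the current state and a short summary of the past.

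Such summaries have been studied in other settings. In predicting a long memory sequence, a window of length $k$ leaves an excess error of order $1/k$; see Godet [7]. Song [8] obtains the error $e^{-\Theta(\sqrt r)}$ for approximating an algebraically decaying memory by $r$ exponential modes. These results prescribe the form of the summary. In control, Kara and Yüksel [9] and Leon and Kara [10] study the near optimality of finite windows. Kutay, Eryilmaz and Shroff [11] bound the loss of a $B$-bit controller from above and below for finite partially observed Markov decision processes. To our knowledge, the number of memory states required by the problem of [4] has not been estimated before.

In this paper we find its worst-case asymptotics. The state equation is
$$X_{n+1}=X_n+b(n,X_n,u_n)+\sigma(n,X_n,u_n)\xi_n,\qquad X_0=x_0,\tag{1.1}$$
where $\xi$ is a scalar fractional noise with normalized innovations $\eta_n$. Write $\mathbb E_n$ for expectation given $\xi_0,\dots,\xi_{n-1}$, and let $w_n=e^{-\lambda n^\gamma}$ with $\lambda>0$, $\gamma>1$. The cost is $J(u)=Y_0$, where
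$$w_n(Y_n,Z_n)=w_{n+1}\mathbb E_n\Big[(1,\eta_n)\big(Y_{n+1}+f(n+1,X_{n+1},Y_{n+1},Z_{n+1},u_{n+1})\big)\Big].\tag{1.2}$$
A *controller with $M$ states* is given by Borel maps $\Psi_n,\Phi_n$ through
$$u_n=\Psi_n(S_n,X_n),\qquad S_{n+1}=\Phi_n(S_n,X_n,\xi_n)\in\{1,\dots,M\},\qquad S_0=1.\tag{1.3}$$
It knows the time, sees $X_n$ and $\xi_n$ exactly, and may compute without limit. Let $M(\varepsilon)$ be the least $M$ for which such a controller comes within $\varepsilon$ of the infimum of $J$ over all adapted controls.

Assume that the control set is compact, that the data are deterministic and uniformly Lipschitz, and that $f$ is $C^{1,\alpha}$ in $(y,z)$. The precise conditions are (H2.1) and (H2.2) below. We prove
$$\ln M(\varepsilon)\le\Big(\frac{c_{\lambda,\gamma}}{1+\alpha}+o(1)\Big)\Big(\ln\frac1\varepsilon\Big)^{1+1/\gamma},\qquad c_{\lambda,\gamma}=\frac{\gamma}{\gamma+1}\big[\lambda(2^{\gamma+1}-1)\big]^{-1/\gamma}.\tag{1.4}$$
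For each $\alpha\in[0,1]$ and each $H\neq1/2$, an explicit problem gives equality in (1.4). For $H=1/2$, in contrast, $M(\varepsilon)\le2$. The sharp constant is the same for all $H\ne1/2$. It doubles when a smooth generator is replaced by one that is only $C^1$, as the hypotheses of [4] allow.

The constant has a simple explanation. At time $n$ the past has $n$ degrees of freedom, which can be identified with its contributions to the next $n$ predictions. The contribution to the prediction at time $t$ must be kept to accuracy $(\varepsilon/w_t)^{1/(1+\alpha)}$. Maximizing the resulting count over $n$ gives (1.4). There are three difficulties in proving this.

- When $f$ depends on $z$, comparison fails for (1.2), so minimizing the future cost need not minimize the present cost. We keep both the smallest and the largest continuation value and use Lyapunov's convexity theorem. This adapts the bang-bang argument of Abreu, Pearce and Stacchetti [12] for repeated games. See Karnam, Ma and Zhang [13] for reachable sets of backward equations without comparison.

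- Optimal controls may be discontinuous, and rounding the past gives only the constant for $\alpha=0$. We store a continuation plan instead, in the spirit of Smallwood and Sondik [14]. We show that the value of a fixed plan is $C^{1,\alpha}$ in the past, with a different scale in each direction. Few plans are then selected by the method that Dudley [15] and Bronshtein and Ivanov [16] used to approximate convex bodies.

- The lower bound is a volume comparison, as is usual for metric entropy. However, a controller could try to store information in the digits of $X_n$. A change of variables shows that this gains at most one of the $n$ degrees of freedom.

Section 2 contains the estimates for the noise and the cost. In Section 3 we prove (1.4) and its sharpness. Section 4 treats the investment problem.

## 2 Fractional noises and infinite horizon recursive costs

Let $B^H$ be a scalar fractional Brownian motion with $H\in(0,1)$, and let $\xi_n=B^H(n+1)-B^H(n)$. Put $P_n=(\xi_0,\dots,\xi_{n-1})$, $\mathcal F_n=\sigma(P_n)$, and
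$$m_n=\mathbb E_n\xi_n,\qquad s_n^2=\mathbb E(\xi_n-m_n)^2,\qquad \eta_n=(\xi_n-m_n)/s_n.$$
The $\eta_n$ are independent standard Gaussian variables. We also regard $m_n$ as a linear form on $\mathbb R^n$. For $p\in\mathbb R^n$ and $t\ge n$, we write $m_t(p)=m_t(p,0,\dots,0)$.

Constants $c,C>0$ depend only on the data of the problem, including $H$, and may change from line to line.

**Lemma 1.** *(i) We have $c\le s_n\le1$. The covariance matrix $\Sigma_N$ of $P_N$ has its eigenvalues in $[c/N,N]$. In particular, a linear form in $P_N$ with variance at most $1$ has Euclidean norm at most $C\sqrt N$.*

*(ii) If $H\ne1/2$, the map $D_Np=(m_t(p))_{N\le t<2N}$ is invertible on $\mathbb R^N$, and $\|D_N^{-1}\|\le e^{CN}$.*

*Proof.* (i) The spectral density of $\xi$ is comparable to $|\theta|^{1-2H}$ on $[-\pi,\pi]$; see [17]. Its logarithm is integrable, so the Kolmogorov–Szegő formula gives $s_n\ge c$.

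For a unit vector $a\in\mathbb R^N$, we have $|\sum a_je^{ij\theta}|^2\le N$. The probability measure $|\sum a_je^{ij\theta}|^2d\theta/2\pi$ therefore gives mass at least $1-1/\pi$ to $\{|\theta|\ge1/N\}$. On this set the spectral density is at least $c/N$, which proves the lower bound on the eigenvalues. The upper bound is the trace.

(ii) Let $\Xi=(\xi_N,\dots,\xi_{2N-1})$ and $G=\operatorname{Cov}(\Xi,P_N)$. There is a strictly lower triangular matrix $B$ such that
$$(I-B)\Xi=D_NP_N+(s_t\eta_t)_{N\le t<2N}.$$
The two terms on the right are independent and each $\xi_t$ has variance $1$. Hence the rows of $(I-B)^{-1}$ have norm at most $C$. Taking covariances with $P_N$ gives $D_N=(I-B)G\Sigma_N^{-1}$. It remains to show that $\|G^{-1}\|\le e^{CN}$.

Reversing the columns of $G$ gives the Hankel matrix $G'=(\mathbb E\xi_0\xi_{i+j+1})_{0\le i,j<N}$. For $k\geq 0$,
$$\begin{aligned}\mathbb E\xi_0\xi_{k+1}&=H(2H-1)\int_0^1\!\!\int_0^1(k+s+t)^{2H-2}ds\,dt\\&=\frac{H(2H-1)}{\Gamma(2-2H)}\int_0^\infty e^{-ky}(1-e^{-y})^2y^{-1-2H}dy.\end{aligned}$$
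Since $H\ne1/2$, the substitution $x=e^{-y}$ yields
$$|a^\top G'a|\ge c\int_{1/4}^{3/4}\Big(\sum_{j<N}a_jx^j\Big)^2dx\ge e^{-CN}|a|^2.$$
For the last inequality, expand in the orthonormal Legendre polynomials of $[1/4,3/4]$. Those of degree less than $N$ have coefficients bounded by $e^{CN}$. ∎

A *control* is an $(\mathcal F_n)$-adapted process with values in a nonempty set $U\subset\mathbb R^k$. We use the following assumptions.

**(H2.1)** The set $U$ is compact and $x_0\in\mathbb R^d$. The functions $b,\sigma$ (with values in $\mathbb R^d$) and $f$ (with values in $\mathbb R$) are deterministic and Borel. For all $n$ and $u\in U$, they are $L$-Lipschitz in their remaining variables, and bounded by $L$ when those variables vanish.

**(H2.2)** A number $\alpha\in[0,1]$ is given. If $\alpha>0$, then $f$ is differentiable in $(y,z)$, and $(f_y,f_z)$ is $\alpha$-Hölder in $(y,z)$ with constant $L$, for all $n,x,u$. If $\alpha=0$, nothing is added to (H2.1).

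**Remark 1.** In [4] the BSΔE is written as an identity for $Y_n+Z_n\eta_n$, and its solution is computed by the conditional expectations in (1.2). With Gaussian innovations, that identity in general needs an orthogonal remainder, as in [6]. Equation (1.2) is equivalent to the version with this remainder.

Since $f(0,\cdot)$ does not enter the cost, we set it equal to zero. For $\zeta\in\mathbb R^2$, put
$$F_n(x,u,\zeta)=\zeta_1+w_nf(n,x,\zeta_1/w_n,\zeta_2/w_n,u).$$
In terms of $\Theta_n=w_n(Y_n+f(n,X_n,Y_n,Z_n,u_n))$, equation (1.2) becomes
$$\Theta_n=F_n\big(X_n,u_n,\mathbb E_n[(1,\eta_n)\Theta_{n+1}]\big),\qquad J(u)=\Theta_0.\tag{2.1}$$
By (H2.1) and Bessel's inequality,
$$|F_n(x,u,\zeta)-F_n(x',u,\zeta')|\le L|x-x'|+(1+L)|\zeta-\zeta'|,\qquad |\mathbb E_n[(1,\eta_n)\Theta]|^2\le\mathbb E_n\Theta^2.\tag{2.2}$$

From now on $\varepsilon$ is small, and
$$\ell=\ln(1/\varepsilon),\qquad T=\lceil(2\ell/\lambda)^{1/\gamma}\rceil,\qquad \mathcal R=\ell+\ell^{2/\gamma}\ln\ell.$$
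The letter $K$ denotes a number, depending only on the data and $\varepsilon$, such that
$$1\le K\le\exp\{C(T\ln T+T^{\gamma-1})\}.$$
It may change from line to line, and it absorbs factors such as $C^T$, $\ell^T$ and $w_t/w_{t+1}$ for $t\le T$. Because $\gamma>1$,
$$K=\varepsilon^{-o(1)},\qquad T\ln K=O(\mathcal R),\qquad \mathcal R=o(\ell^{1+1/\gamma}).$$

Under any control, $1+|X_{n+1}|\le C(1+|\xi_n|)(1+|X_n|)$. So there is a radius $R_0\in[1,K]$ such that $|X_n|\le R_0$ whenever $n\le T$ and $|P_n|_\infty\le\ell$. Let $\bar F_n$ be $F_n$ with $x$ replaced by its projection onto the ball of radius $R_0$. It also satisfies (2.2). Define $\bar\Theta$ by (2.1) with $\bar F_n$ in place of $F_n$ and with $\bar\Theta_T=0$. Put $\bar J(u)=\bar\Theta_0$.

**Proposition 2.** *Assume (H2.1). For every control, (1.2) has a unique solution with $\sup_nw_n\mathbb E(Y_n^2+Z_n^2)<\infty$. For small $\varepsilon$, we have $\sup_u|J(u)-\bar J(u)|\le\varepsilon/4$.*

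*Proof.* **Existence.** Hölder's inequality and the Gaussian moment bounds give $\|1+|X_N|\|_4\le(CN)^N$ for $N\ge1$. Let $\Theta^N$ solve (2.1) for $n<N$, with $\Theta^N_N=0$. By (2.2),
$$\|\Theta_n^{N+1}-\Theta_n^N\|_2\le(1+L)^{N-n}\|F_N(X_N,u_N,0)\|_2\le w_N(CN)^N.$$
The ratio of consecutive bounds tends to zero. Thus $\Theta_n^N$ converges in $L^2$ to a solution of (2.1), and
$$\|\Theta_n-\Theta_n^N\|_2\le w_N(CN)^N,\qquad n\le N.\tag{2.3}$$
The case $n=N$ gives the required growth of $(Y,Z)$.

**Uniqueness.** Two solutions in the stated class satisfy $\|\Theta_n-\Theta_n'\|_2\le C(1+L)^{N}w_N^{1/2}$ for all $N\ge n$. The right side tends to zero.

**Truncation.** By (2.3), $|J-\Theta_0^T|\le K\varepsilon^2$. Also $\mathbb P(|P_T|_\infty>\ell)\le2Te^{-\ell^2/2}$, so (2.2) gives
$$|\Theta_0^T-\bar J|\le K\max_{n<T}\|X_n1_{\{|P_T|_\infty>\ell\}}\|_2\le Ke^{-\ell^2/8}.$$
Both bounds are $o(\varepsilon)$, uniformly in the control. ∎

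A *plan at time $n$* is a sequence $a=(a_n,\dots,a_{T-1})$, where $a_t$ is a $U$-valued Borel function of $(\xi_n,\dots,\xi_{t-1})$. Thus $a_n$ is a constant. Fixing the value $\xi_n=\xi$ gives a plan $a^\xi$ at time $n+1$. There is one, empty, plan at time $T$.

The value of a plan at the state $x$ and the past $p\in\mathbb R^n$ is defined by $V_T=0$ and
$$V_n^a(x,p)=\bar F_n\Big(x,a_n,\int\kappa_n(\xi-m_n(p))\,V_{n+1}^{a^\xi}\big(x^\xi,(p,\xi)\big)\,d\xi\Big),\tag{2.4}$$
where
$$x^\xi=x+b(n,x,a_n)+\sigma(n,x,a_n)\xi,\qquad \kappa_n(r)=\Big(1,\frac r{s_n}\Big)\frac{e^{-r^2/2s_n^2}}{\sqrt{2\pi}\,s_n}.$$
The integrands are jointly Borel, by backward induction. Up to time $T$, a control $u$ is a plan at time $0$, and $\bar J(u)=V_0^u(x_0)$.

The past enters (2.4) only through the Gaussian kernels. This makes the value regular in $p$, however irregular the plan is. For $h\in\mathbb R^n$, put
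$$[h]_{n,\theta}=\sum_{t=n}^{T-1}w_t|m_t(h)|^\theta.$$

**Lemma 3.** *Assume (H2.1) and (H2.2). Uniformly in $n<T$, in the plan $a$ and in $x,p$, we have $|V_n^a(x,p)|\le Kw_n$. Moreover, there is a linear form $\Lambda=\Lambda_n^a(x,p)$ such that, for all $h\in\mathbb R^n$,*
$$|\Lambda h|\le K[h]_{n,1},\qquad |V_n^a(x,p+h)-V_n^a(x,p)-\Lambda h|\le K[h]_{n,1+\alpha}.\tag{2.5}$$
*If $|p|_\infty\le\ell$, then $V_n^a(\cdot,p)$ is $K$-Lipschitz on $\mathbb R^d$.*

*Proof.* The first bound follows from $\sup|V_n|\le Lw_n(1+R_0)+(1+L)\sup|V_{n+1}|$.

For the last assertion, condition on $P_n=p$. By Lemma 1(i), each later $\xi_t$ is then Gaussian with mean at most $CT\ell$ in absolute value and variance at most $1$. Two trajectories following the same plan from $x$ and $x'$ differ at time $t$ by at most $|x-x'|\prod_{j=n}^{t-1}C(1+|\xi_j|)$. By Hölder's inequality, the conditional $L^2$ norm of the product is at most $K$. Now iterate (2.2).

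To prove (2.5), write $\kappa(\xi)=\kappa_n(\xi-m_n(p))$ and $\mu=m_n(h)$, and set
$$v_h(\xi)=V_{n+1}^{a^\xi}\big(x^\xi,(p+h,\xi)\big),\qquad \zeta(h)=\int\kappa(\xi-\mu)v_h(\xi)\,d\xi.$$
The $L^1$ norms of $\kappa,\kappa',\kappa''$ are at most $C$. Therefore
$$|\zeta(h)-\zeta(0)|\le C\sup|v_h-v_0|+Kw_n|\mu|.$$
A recursion $K_n\le CK_{n+1}+K$ with $K_T=0$ gives $K_n\le TC^TK$. So backward induction proves
$$|\zeta(h)-\zeta(0)|+|V_n^a(x,p+h)-V_n^a(x,p)|\le K[h]_{n,1}.\tag{2.6}$$
If $\alpha=0$, we take $\Lambda=0$ and are done.

Let $\alpha>0$. Suppose that the second bound in (2.5) holds at time $n+1$ with constant $K_{n+1}$. Let $\Lambda_\xi$ be the derivative of $h\mapsto v_h(\xi)$ at zero. It is Borel in $\xi$, and bounded by (2.6). Define
$$\zeta'h=\int\kappa(\xi)\Lambda_\xi h\,d\xi-\mu\int\kappa'(\xi)v_0(\xi)\,d\xi.$$
Then $\zeta(h)-\zeta(0)-\zeta'h$ equals
$$\int\kappa\,(v_h-v_0-\Lambda_\xi h)+\int\big(\kappa(\cdot-\mu)-\kappa\big)(v_h-v_0)+\int\big(\kappa(\cdot-\mu)-\kappa+\mu\kappa'\big)v_0.$$
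The kernels in the last two integrals have $L^1$ norms at most $C\min(1,|\mu|)$ and $C\min(|\mu|,\mu^2)$. Hence the three terms are bounded by
$$CK_{n+1}[h]_{n,1+\alpha},\qquad K|\mu|^\alpha[h]_{n,1},\qquad Kw_n|\mu|^{1+\alpha}.$$
Since $w_t\le w_n$ for $t\ge n$, Young's and Hölder's inequalities give
$$|\mu|^\alpha[h]_{n,1}\le(T+1)[h]_{n,1+\alpha},\qquad [h]_{n,1}^{1+\alpha}\le(Tw_n)^\alpha[h]_{n,1+\alpha}.$$
By (H2.2), (2.6) and the second of these inequalities, the error in linearizing $\bar F_n$ at $\zeta(0)$ is at most
$$Lw_n^{-\alpha}|\zeta(h)-\zeta(0)|^{1+\alpha}\le K[h]_{n,1+\alpha}.$$
Thus the second bound in (2.5) holds at time $n$, with $\Lambda=\nabla_\zeta\bar F_n\cdot\zeta'$ and $K_n\le CK_{n+1}+K$. This closes the induction. As $\Lambda$ is a derivative, the first bound follows from (2.6). ∎

## 3 A sharp memory bound

We first identify the constant in (1.4). Let $T_0=(\ell/\lambda)^{1/\gamma}$. Comparing the sum with an integral gives
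$$\sum_{t=n}^{2n-1}(\ell-\lambda t^\gamma)_+=\ell T_0\int_s^{2s}(1-r^\gamma)_+dr+O(\ell),\qquad s=n/T_0.$$
For $s\le1/2$ the integral equals $s-(2^{\gamma+1}-1)s^{\gamma+1}/(\gamma+1)$, and for $s\ge1/2$ it is nonincreasing. Its maximum is $\gamma\tau/(\gamma+1)$, attained at
$$\tau=(2^{\gamma+1}-1)^{-1/\gamma}<\tfrac12.$$
Consequently,
$$\sum_{t=n}^{2n-1}(\ell-\lambda t^\gamma)_+\le c_{\lambda,\gamma}\ell^{1+1/\gamma}+O(\ell),\quad\text{with equality for }n=\lfloor\tau T_0\rfloor.\tag{3.1}$$

The next lemma is a version for functions of the construction in [15, 16].

**Lemma 4.** *Let $\mathcal G$ be a nonempty, uniformly bounded family of functions on $B=\prod_{i<n}[-\rho_i,\rho_i]$. Suppose that for each $g\in\mathcal G$ and $y\in B$ there is $v\in B$ such that*
$$g(y')\le g(y)+\langle v,y'-y\rangle+|y'-y|^2+1\qquad\text{for all }y'\in B.$$
*Then $\mathcal G$ has a subfamily of at most $\prod_i(1+8\sqrt n\rho_i)$ functions whose minimum is at most $\inf_{\mathcal G}g+5$ throughout $B$.*

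*Proof.* For each $y$, choose $g_y$ with $g_y(y)\le\inf_{\mathcal G}g(y)+1$. Let $v_y$ be the corresponding vector, and put $z_y=3y-v_y\in4B$. Cover $4B$ by at most $\prod_i(1+8\sqrt n\rho_i)$ cubes of diameter $1$. For each cube containing some $z_{y'}$, keep one such function $g_{y'}$.

Given $y$, take a kept $y'$ with $|z_y-z_{y'}|\le1$, and let $k=y-y'$. Applying the hypothesis twice,
$$\begin{aligned}{}[g_{y'}(y)-g_y(y)]+[g_y(y')-g_{y'}(y')]&\le\langle v_{y'}-v_y,k\rangle+2|k|^2+2\\&=\langle z_y-z_{y'},k\rangle-|k|^2+2\le3.\end{aligned}$$
The second bracket is at least $-1$. So $g_{y'}(y)\le g_y(y)+4$. ∎

**Lemma 5.** *Assume (H2.1) and (H2.2). Let $0<\delta<1$, and let $\Pi$ be a nonempty set of plans at time $n<T$. There is a finite set $\Gamma\subset\Pi$ with*
$$\ln|\Gamma|\le\frac1{1+\alpha}\sum_{t=n}^{2n-1}\Big(\ln\frac{w_t}\delta\Big)_++d\ln\frac1\delta+\ln K\tag{3.2}$$
*and the following property. If $|x|\le R_0$, $|p|_\infty\le\ell$ and $a\in\Pi$, then $V_n^a(x,p)$ lies within $K\delta$ of the interval*
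$$\Big[\min_{a'\in\Gamma}V_n^{a'}(x,p),\ \max_{a'\in\Gamma}V_n^{a'}(x,p)\Big].$$
*Here $K$ does not depend on $\delta$ or $\Pi$.*

*Proof.* By the Gram–Schmidt procedure, there are orthonormal coordinates $q_0,\dots,q_{n-1}$ for $h\in\mathbb R^n$ in which $m_{n+j}(h)$ depends only on the $q_i$ with $i\le j$. Since $w$ decreases, Lemma 1(i) gives
$$[h]_{n,\theta}\le K\sum_{i<n}w_{n+i}|q_i|^\theta,\qquad 1\le\theta\le2.$$
Rescale by $y_i=r_iq_i$, where $r_i=\max\{1,(w_{n+i}/\delta)^{1/(1+\alpha)}\}$. Using $w_{n+i}\le\delta r_i^{1+\alpha}$ and $\alpha\le1$, we get
$$[h]_{n,1}\le K\delta\sum_ir_i|y_i|,\qquad [h]_{n,1+\alpha}\le K\delta\sum_i|y_i|^{1+\alpha}\le K\delta(1+|y|^2).$$
In these coordinates, the cube $|p|_\infty\le\ell$ lies in the box with $\rho_i=\ell\sqrt T\,r_i$.

Fix $x$. By (2.5), for a sufficiently large $K$, each of the two families
$$\{V_n^a(x,\cdot)/(K\delta):a\in\Pi\},\qquad\{-V_n^a(x,\cdot)/(K\delta):a\in\Pi\}$$
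satisfies Lemma 4 on this box. Each application of that lemma selects at most $K\prod_ir_i$ plans.

Let $\Gamma$ be the union of the selected plans, as $x$ runs over a $\delta$-net of the ball of radius $R_0$ with at most $(CR_0/\delta)^d$ points. This gives (3.2). The Lipschitz bound of Lemma 3 extends the approximation from the net to the ball. ∎

We also use Lyapunov's convexity theorem [18] in the following form. If $\psi\in L^1(\mathbb R;\mathbb R^2)$ and $\theta:\mathbb R\to[0,1]$ is Borel, then $\int\theta\psi=\int_E\psi$ for some Borel set $E$. Let $v^-\le v\le v^+$ be bounded Borel functions and $m\in\mathbb R$. Taking $\psi=\kappa_n(\cdot-m)(v^+-v^-)$, we obtain a Borel map $\chi:\mathbb R\to\{-,+\}$ such that
$$\int\kappa_n(\xi-m)v(\xi)\,d\xi=\int\kappa_n(\xi-m)v^{\chi(\xi)}(\xi)\,d\xi.\tag{3.3}$$

We can now prove the upper bound.

**Theorem 6.** *Assume (H2.1) and (H2.2).*

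*(i) For every $H\in(0,1)$, as $\varepsilon\to0$,*
$$\ln M(\varepsilon)\le\frac{c_{\lambda,\gamma}}{1+\alpha}\,\ell^{1+1/\gamma}+O(\mathcal R).$$
*This bound is achieved by a controller that never reads $X_n$.*

*(ii) If $H=1/2$, then $M(\varepsilon)\le2$ for every $\varepsilon>0$.*

*Proof.* (i) **Construction.** Let $\Gamma_T$ consist of the empty plan. Given the finite set $\Gamma_{n+1}$, let $\Pi_n$ be the set of plans $a$ at time $n$ for which $\xi\mapsto a^\xi$ is a Borel map into $\Gamma_{n+1}$. Choose $\Gamma_n\subset\Pi_n$ by Lemma 5, and denote the interval in that lemma by $I_n(x,p)$. Put $I_T=\{0\}$.

Every plan in $\Gamma_0$ is carried out by a controller with $\max_n|\Gamma_n|$ states. Its memory at time $n$ is a plan $a\in\Gamma_n$. It plays $a_n$, observes $\xi_n$, and stores $a^{\xi_n}\in\Gamma_{n+1}$. From time $T$ on it plays a fixed action.

**Error estimate.** Let $u$ be any control, and put $\Delta_n=\operatorname{dist}(\bar\Theta_n,I_n(X_n,P_n))$. We claim that
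$$\Delta_n\le K\delta+(1+L)(\mathbb E_n\Delta_{n+1}^2)^{1/2}\qquad\text{on }\{|P_n|_\infty\le\ell\}.\tag{3.4}$$
Fix such a past $p$. This fixes $X_n$ and $u_n$. For each value $\xi$ of $\xi_n$, write $I_{n+1}(X_{n+1},P_{n+1})=[v^-(\xi),v^+(\xi)]$, and let $v(\xi)$ be the point of this interval nearest to $\bar\Theta_{n+1}$. Take $\chi$ from (3.3), with $m=m_n(p)$.

Define $a\in\Pi_n$ by $a_n=u_n$, with $a^\xi$ the first plan in the finite set $\Gamma_{n+1}$ that attains $v^{\chi(\xi)}(\xi)$. By (2.2), (2.4) and (3.3),
$$|V_n^a(X_n,p)-\bar\Theta_n|\le(1+L)(\mathbb E_n\Delta_{n+1}^2)^{1/2}.$$
Lemma 5 now gives (3.4). The plan $a$ is used only to prove this pointwise inequality, so it need not be measurable in $p$.

Since $\Delta_n\le K$ everywhere,
$$\|\Delta_n\|_2\le(1+L)\|\Delta_{n+1}\|_2+K(\delta+e^{-\ell^2/4}).$$
As $\Delta_T=0$, it follows that
$$\min_{a\in\Gamma_0}V_0^a(x_0)\le\inf_u\bar J(u)+K(\delta+e^{-\ell^2/4}).$$
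Take $\delta=\varepsilon/(4K)$ with this $K$. By Proposition 2, the best plan in $\Gamma_0$ is $\varepsilon$-optimal for small $\varepsilon$. The bound on its number of states follows from (3.1), (3.2) and $T\ln K=O(\mathcal R)$.

(ii) We may assume that $\varepsilon$ is small. For $H=1/2$ the values do not depend on $p$. Let $V_n^-(x)$ and $V_n^+(x)$ be their infimum and supremum over all plans. These functions are $K$-Lipschitz by Lemma 3.

For each sign $s$ and each $x'\in\delta\mathbb Z^d$, choose a plan $a$ with $|V_n^a(x')-V_n^s(x')|\le\delta$. By (3.3), its value at $x'$ is unchanged if the continuation value in (2.4) is replaced by $V_{n+1}^{\chi(\xi)}$, for a suitable $\chi$.

The controller stores a sign, initially $-$. With the sign $s$ in memory, it rounds $X_n$ to a grid point $x'$, plays the corresponding $a_n$, and stores $\chi(\xi_n)$. Let $e_n$ be the supremum, over $s$ and $x$, of the distance from its truncated value to $V_n^s(x)$. Then $e_T=0$, and (2.2) gives $e_n\le K\delta+(1+L)e_{n+1}$. Take $\delta$ small and apply Proposition 2. ∎

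We turn to the lower bound. For the rest of the paper, fix
$$N=\lfloor\tau T_0\rfloor,\qquad \mathcal A=\{|\xi_j|\le N^{-2}\text{ for }0\le j\le2N\}.$$
By Lemma 1(i), the density of $P_{2N+1}$ is at most $C^N$ everywhere, and at least $c^N$ on this cube. The same lemma bounds the predictions. Thus
$$\mathbb P(\mathcal A)\ge1/K,\qquad |m_t|\le C/N\ \text{ on }\mathcal A\ \text{ for }t\le2N+1.\tag{3.5}$$
Since $2\tau<1$, we also have
$$\varepsilon/w_t\le\varepsilon^c\qquad\text{for }t\le2N+1.\tag{3.6}$$

**Proposition 7.** *Assume (H2.1) with $d=1$, and let $H\ne1/2$, $\alpha\in[0,1]$. Consider a controller (1.3) with $M$ states and Borel functions $\psi_t:U\to\mathbb R$. Suppose that, on an event $\mathcal E\subset\mathcal A$ with $\mathbb P(\mathcal E)\ge\mathbb P(\mathcal A)/2$,*
$$|\sigma(N,X_N,u_N)|\ge\frac1K,\qquad |\psi_t(u_t)-m_t|\le\delta_t:=K\Big(\frac\varepsilon{w_t}\Big)^{1/(1+\alpha)}\quad(N<t\le2N+1).\tag{3.7}$$
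*Then $\ln M\ge\frac{c_{\lambda,\gamma}}{1+\alpha}\ell^{1+1/\gamma}-O(\mathcal R)$.*

*Proof.* We may take $\mathcal E$ to be the whole part of $\mathcal A$ where (3.7) holds. It is a Borel subset of $\mathbb R^{2N+1}$, with coordinates $(p,\xi_N,\Xi)$, where $p=P_N$ and $\Xi=(\xi_{N+1},\dots,\xi_{2N})$.

For fixed $p$, the state $x=X_{N+1}$ is an affine function of $\xi_N$. On $\mathcal E$, its slope is at least $1/K$ in absolute value, and $|x|\le K$. Changing variables from $\xi_N$ to $x$ gives
$$\operatorname{vol}_{2N+1}(\mathcal E)\le K\sup_{x,\Xi}\operatorname{vol}_N(\mathcal E_{x,\Xi}),$$
where $\mathcal E_{x,\Xi}$ is the set of $p$ that occur in $\mathcal E$ together with the given $x$ and $\Xi$.

Fix $x$, $\Xi$ and one of the $M$ values of $S_{N+1}$. By (1.1) and (1.3), these determine $u_{N+1},\dots,u_{2N+1}$. The vector $(m_t)_{N<t\le2N+1}$ is $D_{N+1}(p,\xi_N)$ plus a function of $\Xi$. So (3.7) confines $(p,\xi_N)$ to a fixed translate of the parallelepiped
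$$D_{N+1}^{-1}\prod_{t=N+1}^{2N+1}[-\delta_t,\delta_t].$$
By Lemma 1(ii), its edges have lengths at most $e^{CN}\delta_t$. Its projection onto the $p$-coordinates is covered by the projections of its $2(N+1)$ facets. The volume of a facet is at most the product of its edge lengths, and every $\delta_t\ge\varepsilon$. Summing over the memory states,
$$\operatorname{vol}_N(\mathcal E_{x,\Xi})\le M\,e^{CN^2}\varepsilon^{-1}\prod_t\delta_t.$$
On the other hand, $1/K\le\mathbb P(\mathcal E)\le C^N\operatorname{vol}_{2N+1}(\mathcal E)$. Hence
$$\ln M\ge\frac1{1+\alpha}\sum_{t=N+1}^{2N+1}(\ell-\lambda t^\gamma)-O(\mathcal R),$$
and (3.1) completes the proof. ∎

We now construct a problem that attains the bound for each $\alpha$. Put
$$\varphi_\alpha(z)=\tanh\big(|z|^{1+\alpha}\big)\quad(0<\alpha\le1),\qquad \varphi_0(z)=\tanh\frac{|z|}{\ln(e+1/|z|)},\quad\varphi_0(0)=0.$$
These functions are nonnegative, bounded and $C^1$, with bounded derivatives. For $\alpha>0$, the derivative is $\alpha$-Hölder. For every $\alpha\in[0,1]$ and $0<\theta\le1/2$,
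$$\varphi_\alpha(z)\le\theta\quad\Longrightarrow\quad|z|\le2\theta^{1/(1+\alpha)}\ln(e+1/\theta).\tag{3.8}$$
Consider the problem of tracking the noise modulo $2\pi$, with a penalty on $Z$:
$$U=[-\pi,\pi],\qquad X_0=0,\qquad X_{n+1}=\xi_n-u_n,\qquad f(n,x,y,z,u)=\varphi_\alpha(z)-\cos x\quad(n\ge1).\tag{3.9}$$
Here $b=-x-u$ and $\sigma=1$, so (H2.1) and (H2.2) hold.

**Theorem 8.** *Let $H\ne1/2$, $\lambda>0$, $\gamma>1$ and $\alpha\in[0,1]$. For problem (3.9),*
$$\ln M(\varepsilon)=\frac{c_{\lambda,\gamma}}{1+\alpha}\,\ell^{1+1/\gamma}+O(\mathcal R).$$

*Proof.* By Theorem 6, only the lower bound is needed. Put $e_t=m_t-u_t$ and $\nu_t=\exp(-s_t^2/2)$. Since $X_{t+1}=e_t+s_t\eta_t$,
$$\mathbb E_t\cos X_{t+1}=\nu_t\cos e_t,\qquad \mathbb E_t[\eta_t\cos X_{t+1}]=-s_t\nu_t\sin e_t.$$
Define the nonnegative variables
$$g_t=w_t\varphi_\alpha(Z_t)1_{\{t\ge1\}}+w_{t+1}\nu_t(1-\cos e_t),\qquad W_n=\mathbb E_n\sum_{t\ge n}g_t\le C.$$
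Iterating (2.1) gives
$$\Theta_{n+1}=-w_{n+1}\cos X_{n+1}+W_{n+1}-\sum_{t>n}w_{t+1}\nu_t.$$
Therefore
$$J(u)=W_0-\sum_{t\ge0}w_{t+1}\nu_t,\qquad w_tZ_t=w_{t+1}s_t\nu_t\sin e_t+\mathbb E_t[\eta_tW_{t+1}].\tag{3.10}$$
If $u_t\equiv m_t$ modulo $2\pi$ for all $t$, then (1.2) is solved by $Z_n=0$ and $w_nY_n=-\sum_{t\ge n}w_{t+1}\nu_t$. This control has $W_0=0$. Thus $J(u)-\inf J=W_0$ for every control.

Now take an $\varepsilon$-optimal controller. Then $\mathbb Eg_t\le\varepsilon$ and $\mathbb EW_{t+1}\le\varepsilon$. Splitting according to whether $|\eta_t|\le\ell$, we find
$$\mathbb E\big|\mathbb E_t[\eta_tW_{t+1}]\big|\le\ell\varepsilon+Ce^{-\ell^2/2}\le2\ell\varepsilon.$$
By Markov's inequality and (3.5), there is $\mathcal E\subset\mathcal A$ with $\mathbb P(\mathcal E)\ge\mathbb P(\mathcal A)/2$ on which
$$g_t+\big|\mathbb E_t[\eta_tW_{t+1}]\big|\le K\varepsilon,\qquad N<t\le2N+1.$$
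On this event, (3.6) and (3.8) give $|Z_t|\le K(\varepsilon/w_t)^{1/(1+\alpha)}$. Using (3.10), the definition of $g_t$ and $w_t/w_{t+1}\le K$, we obtain
$$|\sin e_t|+(1-\cos e_t)\le K(\varepsilon/w_t)^{1/(1+\alpha)}.$$
By (3.5), $|e_t|\le\pi+1$ on $\mathcal A$, and in this range the left side is at least $c|e_t|$. Proposition 7 applies with $\psi_t(u)=u$. ∎

**Remark 2.** Problem (3.9) has a convex control set, $C^1$ coefficients with bounded derivatives, and a Lipschitz $f_x$. It therefore satisfies the assumptions of the maximum principle in [4], also when $\alpha=0$. That paper also allows random coefficients and unbounded control sets, for which we claim no upper bound.

**Remark 3.** Suppose that a controller for (3.9) keeps $k$ auxiliary variables, each with $O(\ell)$ binary digits. If $H\ne1/2$, Theorem 8 shows that $\varepsilon$-optimality requires $k\ge c\,\ell^{1/\gamma}$, whatever the rule for updating them. This is a fixed fraction of the effective horizon $T_0$.

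## 4 Application

We apply the results to the investment problem of [4, Section 4], with constant coefficients. Let $\mu>r>0$, $\sigma,Q,R>0$, $\beta>1$ and $c_0\in(0,1)$. The investor consumes the fraction $c_0$ of wealth at the times $\mathcal N=\{n_0,2n_0,\dots\}$, and holds the amount $v_n$ in the risky asset. The wealth and the generator are
$$\begin{aligned}X_{n+1}&=(1+r)(1-c_01_{\mathcal N}(n))X_n+(\mu-r+\sigma\xi_n)v_n,\\ f(n,x,y,z,v)&=\tfrac\lambda2y-Qx1_{\mathcal N}(n)+Rv^\beta\qquad(n\ge1).\end{aligned}\tag{4.1}$$
We take $U=[0,\bar v]$ for an arbitrary $\bar v>0$. The final formula in [4] caps the position by current wealth. We use a fixed cap because both the maximum principle there and Theorem 6 concern a fixed control set.

**Theorem 9.** *For problem (4.1) with $U=[0,\bar v]$ and $H\ne1/2$,*
$$\ln M(\varepsilon)=\frac{c_{\lambda,\gamma}}2\,\ell^{1+1/\gamma}+O(\mathcal R).$$
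*For $H=1/2$, we have $M(\varepsilon)=1$.*

*Proof.* Assumptions (H2.1) and (H2.2) hold with $\alpha=1$, so Theorem 6 gives the upper bound.

Let $\omega_0=0$ and $\omega_n=(1+\lambda/2)^{n-1}w_n$ for $n\ge1$. By (2.1) and (2.3),
$$J(v)=\mathbb E\sum_{n\ge1}\omega_n\big(Rv_n^\beta-QX_n1_{\mathcal N}(n)\big).$$
Substituting the wealth equation and conditioning gives, with $J_0$ independent of the control,
$$J(v)=J_0+\sum_{t\ge0}\mathbb E\big[R\omega_tv_t^\beta-B_t(\mu-r+\sigma m_t)v_t\big],\tag{4.2}$$
where
$$B_t=Q\sum_{j\in\mathcal N,\ j>t}\omega_j\prod_{i=t+1}^{j-1}(1+r)(1-c_01_{\mathcal N}(i)).$$
An optimal control $v^*$ minimizes each integrand in (4.2) over $U$. If $H=1/2$, then $m_t=0$, so $v^*$ is deterministic and one state suffices.

Let $H\ne1/2$, and put $k_t=B_t/(\beta R\omega_t)$ for $t\ge1$. Since $\gamma>1$, we have $k_t\to0$. Keeping only the first term of $B_t$ gives $k_t\ge e^{-Ct^{\gamma-1}}$. By (3.5), on $\mathcal A$ and for $N\le t\le2N+1$, the minimizer is therefore interior:
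$$v_t^*=\big(k_t(\mu-r+\sigma m_t)\big)^{1/(\beta-1)}\in[1/K,\bar v).$$
With $\theta_t=v_t/v_t^*$, the excess of the $t$-th integrand over its minimum is then
$$R\omega_t(v_t^*)^\beta\big[\theta_t^\beta-1-\beta(\theta_t-1)\big]\ge\frac{w_t}K\min\{1,(\theta_t-1)^2\}.$$

For an $\varepsilon$-optimal controller, the excesses are nonnegative everywhere and their expectations sum to at most $\varepsilon$. By Markov's inequality, (3.5) and (3.6), there is $\mathcal E\subset\mathcal A$ with $\mathbb P(\mathcal E)\ge\mathbb P(\mathcal A)/2$ on which
$$|\theta_t-1|\le K(\varepsilon/w_t)^{1/2}\le\tfrac12,\qquad N\le t\le2N+1.$$
In particular, the diffusion coefficient $\sigma v_N$ is at least $1/K$ on $\mathcal E$. Put $\psi_t(v)=(v^{\beta-1}/k_t-\mu+r)/\sigma$. On $\mathcal E$,
$$|\psi_t(v_t)-m_t|=\frac{\mu-r+\sigma m_t}\sigma\,|\theta_t^{\beta-1}-1|\le K(\varepsilon/w_t)^{1/2}.$$
Proposition 7 with $\alpha=1$ gives the lower bound. ∎

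For example, take the discount $e^{-n^2}$ and any $H\ne1/2$. An investor who observes wealth exactly and wants to come within $\varepsilon$ of the optimum needs
$$\exp\Big\{\Big(\frac1{3\sqrt7}+o(1)\Big)\Big(\ln\frac1\varepsilon\Big)^{3/2}\Big\}$$
memory states, and this number suffices.
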